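# Removing the dominating coefficients: Marton and Talagrand type inequalities for widely orthant-dependent random variables, with an application in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Widely orthant-dependent (WOD) random variables satisfy the orthant inequalities of negative dependence up to a factor $g(n)$. We show that this factor can be removed. After a random set of at most $\sqrt{8n\log g(n)}$ observations is discarded on average, the retained observations satisfy the orthant inequalities, relative to the original marginals, with factor exactly one. This follows from a dimension-free transportation–entropy inequality of Marton type, which holds for arbitrary marginals and has the best possible constant. We also prove orthant versions of Talagrand's convex distance inequality and of his upper deviation inequalities for convex functions and bounded empirical processes. Their reference probabilities and means are worst cases over the laws with factor one. As an application, for bounded errors with variance at most $\sigma^2$ and $2\le k_n=o(n)$, the $k_n$-nearest neighbor regression estimator obeys the asymptotic integrated variance bound $\sigma^2/k_n$ for all WOD arrays if and only if $\log g(n)=o(n/k_n)$.

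**Keywords** Widely orthant-dependent random variables · Transportation–entropy inequality · Convex distance · Deletion method · Nonparametric regression model

**Mathematics Subject Classification** 60E15 · 60F15 · 62G08

## 1 Introduction

Many limit theorems use independence only through an upper bound on joint tail probabilities. Wang et al. (2013) turned this observation into a dependence condition.

**Definition 1.1** A random vector $X=(X_1,\dots,X_n)$ is widely upper orthant dependent (WUOD) with dominating coefficient $g_U(n)$ if, for all real $x_1,\dots,x_n$,
$$P(X_1>x_1,\dots,X_n>x_n)\le g_U(n)\prod_{i=1}^nP(X_i>x_i).$$
It is widely orthant dependent (WOD) if, in addition, $-X$ is WUOD with a coefficient $g_L(n)$. A sequence is WOD if all its initial segments are, and an array is row-wise WOD if all its rows are.

Put $g(n)=\max\{g_U(n),g_L(n)\}$. The case $g(n)=1$ is negative orthant dependence (NOD), and the case of bounded $g(n)$ is the extended negative dependence (END) of Liu (2009). Wang et al. (2014) obtained probability and moment inequalities for WOD variables. They used them to prove complete convergence of weighted sums, and complete consistency of regression estimators, when $g(n)$ grows like a power of $n$. For later developments see Qiu and Chen (2014), Chen et al. (2016) and Chen and Sung (2019, 2021). This work treats one statistic at a time and carries $g(n)$ through the estimates. It leaves open how far a WOD sample is from one that needs no coefficient.

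For independent variables, questions of this kind are answered by transportation inequalities. Marton (1996) showed that a law with small entropy relative to a product measure can be turned into that measure by changing few coordinates. Dembo (1997) and Samson (2007) sharpened the cost function. Gozlan et al. (2017) developed the general theory, and Gozlan et al. (2021) treated point processes. These inequalities lead to the concentration theorems of Talagrand (1995, 1996). Their proofs condition on one coordinate after another, which orthant inequalities do not permit. Known concentration results for general Lipschitz functions under negative dependence accordingly assume much more, such as the strong Rayleigh property (Pemantle and Peres 2014) or negative regression (Garbe and Vondrák 2018).

The purpose of this paper is to prove Marton and Talagrand type inequalities under Definition 1.1 alone. To our knowledge they are new even when $g(n)=1$. An NOD law can be far from the product law, so the target of the transportation must be a class of laws.

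Write $\underline{\mathbb R}=[-\infty,\infty)$ and $[n]=\{1,\dots,n\}$. An *orthant* is a set $O=\{y\in\underline{\mathbb R}^n:y_i\ge x_i,\ i\in S\}$, with real $x_i$ and nonempty support $S=S(O)\subset[n]$. Put $p(O)=\prod_{i\in S}P(X_i\ge x_i)$.

**Definition 1.2** The class $\mathcal D$ consists of the random vectors $Y$ in $\underline{\mathbb R}^n$ such that $P(Y\in O)\le p(O)$ for every orthant $O$.

For $D\subset[n]$, let $x^D$ be $x$ with the coordinates in $D$ discarded, that is, replaced by $-\infty$. Let
$$\alpha(d)=-\log(1-d)-d,\qquad 0\le d\le1.$$
This function is convex and increasing, and $\alpha(d)\ge d^2/2$. Our main theorem provides, for every WUOD vector, a random set $D$ with
$$X^D\in\mathcal D,\qquad E\sum_{i=1}^n\alpha\big(P(i\in D\mid X)\big)\le\log g_U(n).$$
The factor one on the right cannot be lowered. Nor can discarding be replaced by a modification into an NOD vector with the same marginals.

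The proofs borrow from combinatorics. Counting disjointly supported events is the basis of the deletion method of Rödl and Ruciński (1995) and Janson and Ruciński (2004). For binary variables, $\mathcal D$ is essentially the class of spread measures, and we use its duality with fractional covers (Talagrand 2010). A greedy argument like the density-restoring partition of Göös et al. (2017) would bound the number of discarded coordinates, but it does not give the dimension-free estimate above. The new steps are the deterministic Lemmas 2.3 and 2.4.

Throughout, $X^*$ has independent coordinates with the marginals of $X$, and $H(X'|X)$ is the relative entropy of the law of $X'$ with respect to that of $X$. We write $\|\cdot\|$ for the Euclidean norm and $c(U)=\sum_{i\in U}c_i$ for a vector $c$. The letters $C,C_0,c_0,c_1$ denote positive absolute constants, and $C$ may change between occurrences.

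Section 2 contains the basic inequalities. Section 3 gives the transportation and concentration theorems and examines their optimality. Section 4 treats nonparametric regression.

## 2 Inequalities for disjointly supported orthants

We begin with two standard facts.

**Lemma 2.1** (i) *If $X$ is WUOD, then $g_U(n)\ge1$ and $P(X\in O)\le g_U(n)p(O)$ for every orthant $O$.*

(ii) *If $Y\in\mathcal D$ and $h_1,\dots,h_n$ are bounded, nonnegative and nondecreasing on $\underline{\mathbb R}$, then $E\prod_ih_i(Y_i)\le\prod_iEh_i(X_i)$.*

*Proof* Monotone limits in the thresholds interchange strict and weak inequalities and remove coordinates. This gives (i). For (ii), write $h_i(y)=\int_0^\infty I(h_i(y)>s)\,ds$ and apply the same limits to Definition 1.2. □

Suppose that a weight $w_S\ge0$ is given for each nonempty $S\subset[n]$. For $U\subset[n]$ define
$$F(U)=\sum_{S\subset U}w_S,\qquad F_m(U)=\sum w_{S_1}\cdots w_{S_m},\qquad F_0(U)=1,$$
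where the second sum runs over ordered $m$-tuples of pairwise disjoint nonempty subsets of $U$. We shall use the two finite sums
$$Z=\sum_{m\ge0}\frac{F_m([n])}{m!},\qquad R(U)=\sum_{m\ge0}F_m(U).$$

Given finitely many orthants $O$ with coefficients $\lambda_O\ge0$, each point $x$ determines the weights
$$w_S=\sum_{O:\,S(O)=S}\lambda_OI(x\in O).\tag{1}$$
We then write $F_x,Z_x,R_x$. Observe that $F_x([n]\setminus D)=\sum_O\lambda_OI(x^D\in O)$.

**Lemma 2.2** *Let $X$ be WUOD and $s=\sum_O\lambda_Op(O)$. Then $EZ_X\le g_U(n)e^s$. If $s<1$, then $ER_X([n])\le g_U(n)/(1-s)$.*

*Proof* Orthants $O_1,\dots,O_m$ with disjoint supports intersect in an orthant $O$ with $p(O)=\prod_jp(O_j)$. Lemma 2.1(i) therefore gives $EF_m([n])\le g_U(n)s^m$ for all $m\ge0$. Sum over $m$. □

The next two lemmas bound $Z$ and $R$ from below.

**Lemma 2.3** *For all nonnegative weights and all $c\in[0,\infty)^n$,*
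$$\log Z\ge\min_{U\subset[n]}\{F(U)-c(U)\}+\sum_{i=1}^n\log(1+c_i).\tag{2}$$

*Proof* For $0\le t\le1$ set
$$z_i=z_i(t)=\frac1{1+(1-t)c_i},\qquad z_S=\prod_{i\in S}z_i,\qquad Z(t)=\sum_{\mathcal M}\prod_{S\in\mathcal M}tw_Sz_S.$$
Here $\mathcal M$ runs over unordered families of pairwise disjoint nonempty sets, including the empty family. Then $Z(0)=1$, $Z(1)=Z$ and $z_i'/z_i=c_iz_i$.

Fix $t>0$. Choose $\mathcal M$ at random with probability proportional to its term in $Z(t)$, and let $N$ be the union of its members. Differentiation gives
$$(\log Z(t))'=\frac{E|\mathcal M|}{t}+\sum_ic_iz_iP(i\in N).\tag{3}$$
Given $\mathcal M$, form a set $U$ by retaining each $i\notin N$ independently with probability $z_i$. Adding $S$ is a bijection from the families whose union misses $S$ to the families that have $S$ as a member. Hence
$$P(S\in\mathcal M)=tw_Sz_SP(S\cap N=\emptyset)=tw_SP(S\subset U).$$
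Summing over $S$ shows that the first term in (3) is $EF(U)$. Also $z_iP(i\in N)=z_i-P(i\in U)$. Thus
$$(\log Z(t))'=E\{F(U)-c(U)\}+\sum_ic_iz_i(t).$$
Bound the expectation below by the minimum and integrate, using $\int_0^1c_iz_i(t)\,dt=\log(1+c_i)$. □

**Lemma 2.4** *Let $\mathcal A$ be a family of subsets of $[n]$ with $\emptyset\in\mathcal A$, and suppose that $F(U)\ge1$ for all $U\notin\mathcal A$. Let $c\in[0,\infty)^n$ with $\|c\|\le1$, and put*
$$t(U)=\min\{c(U\setminus V):V\subset U,\ V\in\mathcal A\}.$$
*Then $R(U)\ge\exp\{t(U)^2/4\}$ for every $U$.*

*Proof* We use induction on $|U|$. Write $t=t(U)$. Since $R\ge1$, we may assume $t>0$. For $S\subset U$ we have $t(U\setminus S)\ge t-c(S)$, so
$$t(U\setminus S)^2\ge2t\cdot t(U\setminus S)-t^2\ge t^2-2tc(S).$$
Separating the first member of each tuple and applying the induction hypothesis gives
$$R(U)=1+\sum_{S\subset U}w_SR(U\setminus S)\ge1+e^{t^2/4}\sum_{S\subset U}w_Se^{-tc(S)/2}.$$
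The last sum equals $EF(V)$, where $V$ retains each $i\in U$ independently with probability $e^{-tc_i/2}$. Now $Ec(U\setminus V)\le\sum_itc_i^2/2\le t/2$. By Hoeffding's inequality,
$$P(V\in\mathcal A)\le P\big(c(U\setminus V)\ge t\big)\le e^{-t^2/2}.$$
Therefore $R(U)\ge1+e^{t^2/4}(1-e^{-t^2/2})\ge e^{t^2/4}$. □

## 3 Transportation and concentration for WOD random variables

The convex distance from a point $x$ to a set $A$ is
$$\rho(x,A)=\sup_{c\ge0,\ \|c\|\le1}\ \inf_{y\in A}\sum_ic_iI(x_i\ne y_i).$$
For comparison we recall the independent case, which our proofs do not use. Part (i) is Marton's inequality in the form of Samson (2007), and part (ii) is due to Talagrand (1995).

**Theorem 3.1** *Let $X$ have independent coordinates.*

(i) *Every random vector $X'$ can be coupled with a copy $Y$ of $X$ so that $E\sum_i\alpha(P(Y_i\ne X_i'\mid X'))\le H(X'|X)$.*

(ii) *For every closed set $A$, $E\exp\{\rho(X,A)^2/4\}\le1/P(X\in A)$.*

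Our main result is the counterpart of (i).

**Theorem 3.2** *Let $X$ be WUOD with arbitrary marginals, and let $H(X'|X)<\infty$. On an extension of the probability space there is a random set $D\subset[n]$ such that $(X')^D\in\mathcal D$ and, with $d_i=P(i\in D\mid X')$,*
$$E\sum_{i=1}^n\alpha(d_i)\le\log g_U(n)+H(X'|X).\tag{4}$$

*Proof* Denote the right side of (4) by $K$. A *rule* is a probability kernel $\kappa(x,\cdot)$ specifying the law of $D$ given $X'=x$. The quantities $d_i$ and $q_O(\kappa)=P((X')^D\in O)$ are affine in $\kappa$. We need a rule that satisfies (4) and $q_O(\kappa)\le p(O)$ for all $O$.

*Step 1: finitely many orthants.* Fix a finite family of orthants. It partitions $\mathbb R^n$ into finitely many cells, and the rules that are constant on cells form a compact convex set. For $\lambda_O\ge0$ and functions $c_i\ge0$ that are constant on cells, put
$$\mathcal L(\kappa;\lambda,c)=\sum_O\lambda_O\{q_O(\kappa)-p(O)\}+E\sum_i\{\log(1+c_i(X'))-c_i(X')(1-d_i)\}.$$
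This function is continuous, affine in $\kappa$ and concave in $(\lambda,c)$. For $0\le d\le1$,
$$\sup_{a\ge0}\{\log(1+a)-a(1-d)\}=\alpha(d).$$
Hence $\sup_{\lambda,c}\mathcal L$ equals $E\sum_i\alpha(d_i)$ if $\kappa$ satisfies the chosen constraints, and equals $+\infty$ otherwise.

Now fix $(\lambda,c)$, use the weights (1), and let $s=\sum_O\lambda_Op(O)$. Minimizing separately on each cell, with $U=[n]\setminus D$, gives
$$\min_\kappa\mathcal L=E\Big[\min_U\Big\{F_{X'}(U)-\sum_{i\in U}c_i(X')\Big\}+\sum_i\log(1+c_i(X'))\Big]-s.$$
Apply in turn Lemma 2.3, the variational inequality for relative entropy, and Lemma 2.2:
$$\min_\kappa\mathcal L\le E\log Z_{X'}-s\le H(X'|X)+\log EZ_X-s\le K.$$
The minimax theorem of Sion (1958) applies, since the set of rules is compact. It gives $\min_\kappa\sup_{\lambda,c}\mathcal L\le K$, the minimum being attained by lower semicontinuity. So some rule satisfies (4) and the chosen constraints.

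*Step 2: all orthants.* Regard a rule as a $2^n$-tuple of functions in $L^2$ of the law of $X'$. For each finite family of orthants, the rules satisfying (4) and the corresponding constraints form a bounded convex set. This set is closed by Fatou's lemma, hence weakly compact. By Step 1 these sets have the finite intersection property. Any rule in their intersection proves the theorem. □

Taking $X'=X$ removes the dominating coefficients.

**Corollary 3.1** (i) *If $X$ is WOD, there is a random set $D$ with*
$$\sum_iP(i\in D)^2\le8\log g(n),\qquad E|D|\le\sqrt{8n\log g(n)},$$
*such that for all $S$ and all thresholds,*
$$\begin{aligned}P(X_i>x_i\text{ and }i\notin D\text{ for all }i\in S)&\le\prod_{i\in S}P(X_i>x_i),\\P(X_i<x_i\text{ and }i\notin D\text{ for all }i\in S)&\le\prod_{i\in S}P(X_i<x_i).\end{aligned}\tag{5}$$

(ii) *For an infinite END sequence with $g(n)\le g_0$, there is one random set $D\subset\mathbb N$ with $\sum_{i\ge1}P(i\in D)^2\le8\log g_0$ such that (5) holds for every finite $S$.*

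*Proof* For (i), apply Theorem 3.2 to $X$ and to $-X$, and take the union of the two sets. Then use $\alpha(d)\ge d^2/2$ and the Cauchy–Schwarz inequality.

For (ii), let $D_n$ be the set in (i). The joint laws of the sequence and $D_n$ are tight on $\mathbb R^{\mathbb N}\times\{0,1\}^{\mathbb N}$, so they have a weak subsequential limit. The events in (5) are open, and $\{i\in D\}$ is both open and closed. All the bounds therefore pass to the limit. □

*Remark 3.1* As an illustration, suppose that a stationary WUOD sequence violates an upper orthant inequality with factor one by an amount $\delta>0$, within a window of length $\ell$. The set $D$ must meet each of $\lfloor n/\ell\rfloor$ disjoint translates of the window with probability at least $\delta$. Thus $\lfloor n/\ell\rfloor\delta\le\sqrt{2n\log g_U(n)}$. In particular, a stationary WOD sequence with $\log g(n)=o(n)$ is NOD.

We turn to the counterpart of Theorem 3.1(ii). For a set $A$ and a bounded measurable function $\varphi$ on $\underline{\mathbb R}^n$, define
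$$P_*(A)=\inf_{Y\in\mathcal D}P(Y\in A),\qquad M(\varphi)=\sup_{Y\in\mathcal D}E\varphi(Y).$$
These quantities depend only on the marginals of $X$. A set $A$ is *decreasing* if $y\le x\in A$ implies $y\in A$.

**Theorem 3.3** *Let $X$ be WUOD, and let $A\subset\underline{\mathbb R}^n$ be closed and decreasing, with $P_*(A)>0$. Then*
$$E\exp\{\rho(X,A)^2/4\}\le\frac{g_U(n)}{P_*(A)}.$$

*Proof* The point $o=(-\infty,\dots,-\infty)$ belongs to $A$. Since $A$ is decreasing, the infimum defining $\rho$ equals $\min\{c(D):x^D\in A\}$.

Let $\Gamma_m=\{-\infty\}\cup\{j2^{-m}:j\in\mathbb Z,\ |j|\le m2^m\}$. Let $s$ be the largest mass of a measure $\nu$ on $\Gamma_m^n\setminus A$ that satisfies $\nu(O)\le p(O)$ for all orthants with thresholds in $\Gamma_m$. Rounding thresholds upward shows that such a measure satisfies this bound for every orthant.

Scale an optimal measure down to mass $\min\{s,1\}$ and put the remaining mass at $o$. The resulting law is that of a member of $\mathcal D$, so $P_*(A)\le1-\min\{s,1\}$. Hence $s\le1-P_*(A)<1$.

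By linear programming duality, there are coefficients $\lambda_O\ge0$ on the grid orthants with
$$\sum_O\lambda_Op(O)=s,\qquad\sum_O\lambda_OI(y\in O)\ge1\quad\text{for }y\in\Gamma_m^n\setminus A.$$
For $x\in\Gamma_m^n$, apply Lemma 2.4 with the weights (1) and $\mathcal A=\{U:x^{[n]\setminus U}\in A\}$. Taking the supremum over $c$ gives $R_x([n])\ge\exp\{\rho(x,A)^2/4\}$.

Let $X^{(m)}$ be $X$ rounded down to the grid. It lies in the same grid orthants as $X$, so Lemma 2.2 yields
$$E\exp\{\rho(X^{(m)},A)^2/4\}\le\frac{g_U(n)}{1-s}\le\frac{g_U(n)}{P_*(A)}.$$
Finally, $X^{(m)}\uparrow X$, and $A$ is closed and decreasing. Thus at each sample point, for all large $m$ and all $D$, we have $(X^{(m)})^D\in A$ exactly when $X^D\in A$. So $\rho(X^{(m)},A)=\rho(X,A)$ eventually, and Fatou's lemma completes the proof. □

Theorem 3.2 also gives deviation inequalities with constant one in front of $M(\varphi)$. For independent variables, the models for (i) and (ii) below are due to Talagrand (1995, 1996), and the model for (iii) is due to Boucheron et al. (2000).

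**Theorem 3.4** *Let $X$ be WUOD, $u>0$ and $K=\log g_U(n)+u$.*

(i) *Suppose $X\in[0,1]^n$. Let $\varphi$ be convex and 1-Lipschitz on $[0,1]^n$, and extend it by projecting each coordinate onto $[0,1]$. Then*
$$P\big(\varphi(X)>M(\varphi)+\sqrt{2K}\big)\le e^{-u}.$$

(ii) *Let $\mathcal H$ be a nonempty countable family of $n$-tuples of measurable functions $h_i:\underline{\mathbb R}\to[0,1]$ with $h_i(-\infty)=0$. Given constants $m_h\ge0$, put*
$$\varphi(x)=\sup_{h\in\mathcal H}\Big\{\sum_ih_i(x_i)-m_h\Big\},\qquad v(x)=\sup_{h\in\mathcal H}\sum_ih_i(x_i)^2.$$
*Then*
$$P\big(\varphi(X)>M(\varphi)+\sqrt{2M(v)K}+2K\big)\le e^{-u}.$$

(iii) *If all $m_h=0$ in (ii), and $z>M=M(\varphi)>0$, then*
$$P(\varphi(X)>z)\le g_U(n)e^{-M}(eM/z)^z.$$

*Proof* We use Marton's conditioning argument. Let $B$ be the event to be bounded, with $P(B)>0$, and let $X'$ have the law of $X$ given $B$. Then $H(X'|X)=-\log P(B)$. Take $Y=(X')^D$ and $d=(d_i)$ from Theorem 3.2. In (i) and (ii), suppose that $P(B)>e^{-u}$. Then $E\|d\|^2\le2K$.

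(i) The conditional mean of the projection of $Y$ is $(X_i'(1-d_i))_i$, which is within $\|d\|$ of $X'$. Jensen's inequality gives $\varphi(X')\le E[\varphi(Y)\mid X']+\|d\|$. Hence $E\varphi(X')\le M(\varphi)+\sqrt{2K}$, contradicting the definition of $B$.

(ii) For every $h$,
$$E[\varphi(Y)\mid X']\ge\sum_ih_i(X_i')(1-d_i)-m_h.\tag{6}$$
It follows that $\varphi(X')\le E[\varphi(Y)\mid X']+\sqrt{v(X')}\|d\|$. With $a^2=Ev(X')$, we get $E\varphi(X')\le M(\varphi)+a\sqrt{2K}$. The same argument for the functions $h_i^2$, using $h_i^4\le h_i^2$, gives $a^2\le M(v)+a\sqrt{2K}$. Thus $a\le\sqrt{M(v)}+\sqrt{2K}$, and we again have a contradiction.

(iii) Given $X'$, choose $h$ with $\sum_ih_i(X_i')>z$, and numbers $0\le c_i\le h_i(X_i')$ with sum $z$. Write $\xi=E[\varphi(Y)\mid X']$. By convexity and (6),
$$\sum_i\alpha(d_i)\ge\sum_ic_i\alpha(d_i)\ge z\alpha\Big(\frac1z\sum_ic_id_i\Big)\ge z\alpha\big((1-\xi/z)_+\big).$$
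Since $E\xi\le M$, Jensen's inequality and (4) give
$$\log\frac{g_U(n)}{P(B)}\ge z\alpha(1-M/z)=z\log(z/M)-z+M.$$
This is the assertion. □

*Remark 3.2* Even for NOD variables, $M(\varphi)$ cannot be replaced in (i) by $E\varphi(X^*)$ or by $E\varphi(X)$. For even $n$, take fair Bernoulli marginals and
$$\varphi(x)=n^{-1/2}\sum_{j\le n/2}\max\{x_{2j-1},x_{2j}\}.$$
Then $E\varphi(X^*)=3\sqrt n/8$. For independent pairs with $X_{2j}=1-X_{2j-1}$, which are NOD, $\varphi(X)=\sqrt n/2$. The equal mixture of these two laws is also NOD, and under it $\varphi$ exceeds its mean by $\sqrt n/16$ with probability at least $1/2$.

*Remark 3.3* The reference quantities can be estimated by calculations for $X^*$. Suppose that $\varphi\le\Psi$, where $\Psi$ is a constant plus a nonnegative combination of products as in Lemma 2.1(ii). Then $M(\varphi)\le E\Psi(X^*)$.

For another example, take identical Bernoulli marginals and $\varphi(x)=\sup_{a\in T}\sum_ia_iI(x_i>0)$, where $T$ consists of nonnegative unit vectors. Park and Pham (2024) proved that $\{\varphi\ge CE\varphi(X^*)\}$ is covered by events $\{x_i>0,\ i\in S\}$ whose probabilities under $X^*$ sum to at most $1/2$. Hence $P_*(\varphi\le CE\varphi(X^*))\ge1/2$, and Theorem 3.3 gives, for $t>0$,
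$$P\big(\varphi(X)>CE\varphi(X^*)+t\big)\le2g_U(n)e^{-t^2/4}.$$

The last theorem of this section shows that Theorem 3.2 cannot be improved in three natural ways.

**Theorem 3.5** (i) *For $X'=X$, the right side of (4) cannot be replaced by $\theta\log g_U(n)$ with any constant $\theta<1$.*

(ii) *For $C_0\le L\le n$ there is a WOD vector of symmetric signs with $g(n)=e^L$ such that $X^D\in\mathcal D$ implies $E|D|\ge c_0\sqrt{nL}$.*

(iii) *For every square $n\ge4$ there is a WOD vector $X$ of symmetric signs with $g(n)\le C$ such that every coupling with an NOD vector $Y$ of symmetric signs satisfies $\sum_iP(X_i\ne Y_i)\ge c_0n^{3/4}$.*

*Proof* (i) Fix $0<\delta<1$, and let $n=m^2$ with $m\to\infty$. On an event $B$ of probability $1-\delta$, let $X$ be the indicator vector of a uniform $m$-subset of $[n]$. Otherwise let $X=0$. For $1\le s\le m$, the probability that $s$ given coordinates equal one, divided by the product of the marginal probabilities, is
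$$(1-\delta)\prod_{j=0}^{s-1}\frac{1-j/m}{(1-\delta)(1-j/n)}.$$
The factors $1-j/n$ contribute a bounded amount. So we may take
$$\log g_U(n)=m\int_0^\delta\log\frac{1-y}{1-\delta}\,dy+O(1)=m\alpha(\delta)+O(1).$$
Suppose $X^D\in\mathcal D$, and let $N$ count the retained ones. For $a>0$, Jensen's inequality and Lemma 2.1(ii) give
$$(1-\delta)(1+a)^{E[N\mid B]}\le E(1+a)^N\le e^{a(1-\delta)m}.$$
With $a=m^{-1/2}$, this yields $E[N\mid B]\le(1-\delta)m+O(\sqrt m)$. By convexity, $E\sum_i\alpha(d_i)\ge(1-\delta)m\alpha(\delta-o(1))$. Thus $\theta\ge1-\delta$ for every $\delta$.

(ii) We use the standard binomial lower bound: for $C_0\le L\le n$, the set
$$\Big\{x\in\{-1,1\}^n:\Big|\sum_ix_i\Big|\ge c_1\sqrt{nL}\Big\}\tag{7}$$
has uniform measure at least $e^{-L}$. Let $X$ be uniform on this set. Its marginals are symmetric, and its density relative to $X^*$ is at most $e^L$. Hence it is WOD with $g(n)=e^L$.

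If $X^D\in\mathcal D$, put $T=\sum_i\max\{X_i^D,-1\}$. Lemma 2.1(ii) gives $Ee^{T/\sqrt n}\le e^{1/2}$, and $y_+\le e^{y-1}$ then gives $ET_+\le\sqrt n$. Therefore
$$\tfrac12c_1\sqrt{nL}\le E\Big(\sum_iX_i\Big)_+\le\sqrt n+2E|D|.$$
This proves (ii) when $C_0$ is large enough.

(iii) Let $n=q^2$. Project a $q\times q$ standard Gaussian matrix onto the matrices with zero row and column sums, and rescale its entries to variance one. Call the result $G$, and put $X_i=\operatorname{sign}G_i$. The covariance of $G$ is at most $r$ times the identity, where $r=q^2/(q-1)^2$. Under this covariance bound, Theorem 1(i) of Chen et al. (2015) states that
$$E\prod_ih_i(G_i)\le\prod_i\{Eh_i(G_i)^r\}^{1/r}$$
for all measurable $h_i\ge0$. Let $\Phi$ be the standard normal distribution function, and choose $a>0$ with $1-\Phi(a)=2^{-r}$. Then $a\le C/q$. Since $\sum_iG_i=0$,
$$P(G_i>0,\ i\in S)=E\Big[\prod_{i\in S}I(G_i>0)\prod_{i=1}^ne^{-aG_i/r}\Big]\le e^{na^2/(2r)}2^{-|S|}.$$
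Together with symmetry, this shows that $X$ is WOD with $g(n)\le C$.

For each of the $2q$ rows and columns $\ell$, let $T_\ell(x)=q^{-1/2}\sum_{i\in\ell}x_i$. Two entries of $G$ on one line have correlation $-1/(q-1)$. Thus
$$ET_\ell(X)^2=1-(q-1)\frac2\pi\arcsin\frac1{q-1}\le1-\frac2\pi<0.37.$$
For $Y$, the off-diagonal covariances are nonpositive, and their sum is at least $-n$. Each pair of entries shares at most one line. Hence $q\sum_\ell ET_\ell(Y)^2\ge2n-n$, and the average of $ET_\ell(Y)^2$ is at least $1/2$.

Lemma 2.1(ii), applied to $Y$ and $-Y$, gives $E\cosh T_\ell(Y)\le e^{1/2}$. So for a large absolute constant $b$, the average of $E\min\{T_\ell(Y)^2,b^2\}$ is at least $0.47$. The function $\min\{y^2,b^2\}$ is $2b$-Lipschitz, whence
$$\frac{0.1}{2b}\le\frac1{2q}\sum_\ell E|T_\ell(X)-T_\ell(Y)|\le2q^{-3/2}\sum_iP(X_i\ne Y_i).$$
This proves (iii). □

For the vector in (iii), Corollary 3.1 discards only $O(\sqrt n)$ coordinates on average.

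## 4 Integrated error of the weighted regression estimator with WOD errors

Consider the fixed design model and weighted estimator studied by Wang et al. (2014):
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.$$
Let $\mu$ be a finite measure on the design space, let $W(x)=(W_{ni}(x))_{i\le n}$ be measurable, and put
$$I_n=\int(f_n-Ef_n)^2\,d\mu,\qquad V_n=\int\|W\|^2\,d\mu,\qquad\Lambda_n=\sup_{\|a\|\le1}\int\langle a,W\rangle^2\,d\mu.$$
We assume $0<V_n<\infty$. Independent errors of variance $\sigma^2$ give $EI_n=\sigma^2V_n$. For WOD errors, the moment inequality of Wang et al. (2014) gives $EI_n\le Cg(n)\sigma^2V_n$. For bounded errors and nonnegative weights, we now recover the constant of the independent case whenever $\log g(n)=o(V_n/\Lambda_n)$.

### 4.1 Theoretical results

Write $\psi(\theta)=\theta^{1/3}+\theta$.

**Theorem 4.1** *Let the errors be row-wise WOD with mean zero, $|\varepsilon_{ni}|\le b$ and $E\varepsilon_{ni}^2\le\sigma^2\le b^2$. Suppose that $W_{ni}\ge0$, and put $\theta_n(u)=\Lambda_n(\log g(n)+u)/V_n$. Then*
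$$EI_n\le V_n\{\sigma^2+Cb^2\psi(\theta_n(0))\},$$
*and for every $u>0$,*
$$P\big(I_n>V_n\{\sigma^2+Cb^2\psi(\theta_n(u))\}\big)\le e^{-u}.$$

*Proof* We may take $b=1$. Let $X$ be the error vector, and let $H(X'|X)\le u$ with $u\ge0$. Put $\theta=\theta_n(u)$ and $T=\langle W,X'\rangle$. It suffices to prove
$$\int ET^2\,d\mu\le V_n\{\sigma^2+C\psi(\theta)\}.\tag{8}$$
Indeed, $X'=X$ gives the first assertion, and conditioning as in Theorem 3.4 gives the second.

Apply Theorem 3.2 to $(X,X')$ and to $(-X,-X')$, obtaining vectors of deletion probabilities $d^+$ and $d^-$. Put $\Delta=2\langle W,d^++d^-\rangle\ge0$. By (4),
$$\int E\Delta^2\,d\mu\le4\Lambda_nE\|d^++d^-\|^2\le32\theta V_n.\tag{9}$$
Fix $x$ with $w=\|W(x)\|>0$, and write $T^*=\langle W,X^*\rangle$. Replace the discarded coordinates of $X'$ by $-1$. The resulting weighted sum has conditional mean at least $T-\Delta$. Jensen's inequality and Lemma 2.1(ii), with the same argument for $-X'$, give
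$$Ee^{t(\pm T-\Delta)}\le Ee^{\pm tT^*},\qquad t>0.$$

Let $\widetilde T=\operatorname{sign}(T)(|T|-\Delta)_+$. If $\widetilde T>0$, then $\widetilde T=T-\Delta$. Otherwise $T-\Delta\le\widetilde T\le0$, and $\widetilde T-(T-\Delta)\le2\Delta$. In both cases $e^{t\widetilde T}\le e^{t(T-\Delta)}+2t\Delta$. Combining this with the corresponding bound for $-\widetilde T$, we obtain
$$1+\tfrac12t^2E\widetilde T^2\le E\cosh(t\widetilde T)\le E\cosh(tT^*)+2tE\Delta.$$
Take $t=\tau/w$ with $0<\tau\le1$. We have $\cosh(\tau y)\le1+\tau^2y^2/2+\tau^4\cosh y$, and Hoeffding's lemma gives $E\cosh(T^*/w)\le2$. Hence
$$E\widetilde T^2\le(\sigma^2+4\tau^2)w^2+4wE\Delta/\tau.$$
Integrate, and use the Cauchy–Schwarz inequality and (9):
$$\int E\widetilde T^2\,d\mu\le V_n\big(\sigma^2+4\tau^2+4\sqrt{32\theta}/\tau\big).$$
Choose $\tau=\min\{1,\theta^{1/6}\}$, or let $\tau\downarrow0$ if $\theta=0$. The bound becomes at most $V_n\{\sigma^2+C\psi(\theta)\}$. Since $|T-\widetilde T|\le\Delta$ and $\sqrt\theta\le\psi(\theta)$, Minkowski's inequality and (9) give (8). □

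### 4.2 Equispaced design and nearest neighbor weights

Let $x_{ni}=i/n$, and let $\mu$ be Lebesgue measure on $[0,1]$. Give weight $1/k_n$ to each of the $k_n$ design points nearest to $x$, breaking ties to the left.

**Corollary 4.1** *Let $2\le k_n=o(n)$, and let a sequence $g(n)\ge1$ be given. The following statements are equivalent.*

(i) $\log g(n)=o(n/k_n)$.

(ii) *Every uniformly bounded, mean zero, row-wise WOD error array with coefficients at most $g(n)$ satisfies $\limsup_nk_nEI_n\le\sigma^2$, where $\sigma^2=\sup_{n,i}E\varepsilon_{ni}^2$.*

*If (i) holds and $k_n\log n=o(n)$, then each such array also satisfies*
$$\sum_{n}P(k_nI_n>\sigma^2+\eta)<\infty\qquad\text{for all }\eta>0.$$

*Proof* Here $V_n=1/k_n$. A design point receives positive weight only if it is within $k_n/n$ of $x$, so $\int W_{ni}\,d\mu\le2/n$. Since $\langle a,W\rangle^2\le\sum_ia_i^2W_{ni}$, we get $\Lambda_n\le2/n$ and
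$$\theta_n(u)\le2k_n(\log g(n)+u)/n.$$
Theorem 4.1 shows that (i) implies (ii). With $u=2\log n$, it also gives the last assertion.

If (i) fails, then $\log g(n)\ge L_n:=\delta n/k_n$ along a subsequence, for some $0<\delta\le1$. Note that $L_n\to\infty$ and $L_n\le n$. For large $n$ in this subsequence, let the errors be uniform on the set (7) with $L=L_n$. Use independent symmetric signs in the other rows. Along the subsequence the errors are exchangeable, and the square of their sum is at least $c_1^2nL_n$. Their common correlation is therefore at least $(c_1^2L_n-1)/n$ for large $n$, and
$$k_nEI_n\ge1+(k_n-1)\frac{c_1^2L_n-1}{n}\ge1+\frac{c_1^2\delta}{2}-o(1).$$
Since $\sigma^2=1$, statement (ii) fails. □

For the choice $k_n\asymp n^s$, $0<s<1$, used by Wang et al. (2014), the exact condition is $\log g(n)=o(n^{1-s})$.
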